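# A Short Proof of the LipBR Regret Bound for Network Inventory Management

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online repositioning in a closed inventory network with $n$ locations and censored demand. Jiang, Jiang, and Shen (2026) show that their `LipBR` algorithm has regret $O(T^{\frac{n}{n+1}}(\log T)^{\frac{1}{n+1}})$, using the bias function of an average-cost Markov decision process (MDP) and concentration inequalities for dependent costs. We prove this bound, for the same algorithm and parameters, with no MDP theory and no martingales. One telescoping identity reduces the analysis to sums of independent variables, and Hoeffding's inequality is applied once. On an explicit covering of the policy space, the bound holds with the absolute constant 200 for every network size.

## 1 INTRODUCTION

A vehicle-sharing operator must keep returning its fleet to the places where customers want it, while seeing only the demand that it manages to serve. Jiang, Jiang, and Shen (2026), henceforth JJS, study how to learn the best fixed target allocation in this setting. Their algorithm, `LipBR`, treats finitely many targets as bandit arms. Their main result, Theorem 5.1, bounds its regret.

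The apparent obstacle is that successive costs are dependent, because today's trips determine tomorrow's repositioning bill. JJS handle this by bounding differences of value functions and of biases, invoking the loss–bias equation, and controlling two martingales. Under a fixed target, however, the dependence disappears if each bill is charged to the period whose trips caused it. This paper builds the whole analysis on that observation. Its contributions are:

1. **One Identity in Place of the MDP Analysis:** Lemma 4.1 identifies the long-run cost, compares regret with pseudoregret, justifies the algorithm's estimates, and bounds the cost of switching arms. Together with Hoeffding's inequality, it replaces Lemmas 4.4–4.7, Lemmas A.2–A.4, and Corollary 4.8 of JJS. The existence of limits, taken for granted in their Remark 4.2, no longer has to be assumed.

2. **A Pathwise Regret Argument:** On a single event, the rest of the proof is deterministic. It therefore bounds the realized cost as well as the expected cost.

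3. **An Absolute Constant:** JJS state their theorem with a universal constant, but their covering estimate suppresses factors depending on $n$. We supply a covering that loses no such factors.

The lower bound of JJS (their Theorem 5.3) is a separate statement, which we neither use nor reprove.

## 2 RELATED LITERATURE

**Network Inventory Management.** The model, the algorithm, and the theorem are due to JJS, whose loss and bias analysis follows Agrawal and Jia (2022). So is the plan of combining a Lipschitz estimate with a covering. The work closest to our method is Jiang, Sun, and Shen (2025), and the idea of shifting the repositioning cost by one period to form a *surrogate cost* is theirs. They use it for a different, gradient-based algorithm, which has regret $O(n^{2.5}\sqrt{T})$ under a condition relating the two types of cost. We show that the same shift makes the MDP analysis of the unmodified `LipBR` unnecessary, with no condition on the costs.

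**Stochastic and Lipschitz Bandits.** The bandit steps below are standard. Confidence indices and geometrically growing epochs appear in Auer et al. (2002). For discretization of continuous arm sets, see Kleinberg et al. (2008). Drawing each arm's outcomes in advance is described by Lattimore and Szepesvári (2020, Section 4.6).

**Coverings of the Simplex.** Reznik (2010) studies lattice coverings of the probability simplex. Ours is built from the classical lattice $A_{n-1}^*$ (Conway and Sloane, 1999). Rounding after a common shift and then projecting is a known way to find nearby points of this lattice (McKilliam et al., 2008). We prove the properties that we need.

## 3 MODEL

### 3.1 Problem Setup

Let $\Delta=\{x\in\mathbb{R}^n: x\ge 0,\ \sum_i x_i=1\}$. Minima, positive parts, and inequalities of vectors are coordinatewise, and logarithms are natural.

In period $t$, the operator moves the inventory from $x_t\in\Delta$ to a target $y_t\in\Delta$. An outcome $\omega_t=(d_t,P_t)$ then occurs, consisting of a demand vector $d_t\in[0,U]^n$ and a row-stochastic routing matrix $P_t$. Outcomes are i.i.d. across periods, with arbitrary dependence within a period. The operator observes $\min(y_t,d_t)$ and $P_t$. The next state is $x_{t+1}=F(y_t,\omega_t)$, where
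$$F(y,\omega)=(y-d)^++P^\top\min(y,d)=y-(I-P^\top)\min(y,d).$$

Let $c_{ij}$ and $l_{ij}$ be the positive unit costs of repositioning and of lost sales, and put
$$c=\max_{i,j}c_{ij},\qquad l=\max_{i,j}l_{ij},\qquad B=c+nUl.$$
For a vector $v$ with zero sum, $M(v)$ is the least cost $\sum_{i,j}c_{ij}\xi_{ij}$ of a flow $\xi\ge0$ with net inflow $v$. Flows can be added, so $M$ is subadditive. Shipping surpluses directly to deficits moves $\|v\|_1/2$ units. Hence
$$0\le M(v)\le \tfrac c2\|v\|_1,\qquad |M(v)-M(v')|\le\tfrac c2\|v-v'\|_1.\tag{1}$$

### 3.2 Performance Metric

**Modified Costs.** The cost of a period is $M(y-x)+\sum_{i,j}l_{ij}P_{ij}(d_i-y_i)^+$. As in JJS, we subtract the policy-independent quantity $\sum_{i,j}l_{ij}P_{ij}d_i$ and work with the observable cost
$$\widetilde C(x,y,\omega)=M(y-x)-R(y,\omega),\qquad R(y,\omega)=\sum_{i,j}l_{ij}P_{ij}\min(y_i,d_i).$$
Since $0\le R\le nUl$, every value of $\widetilde C$ lies in $[-nUl,\,c]$, an interval of length $B$.

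**Regret Definition.** The base-stock policy $S\in\Delta$ always chooses $y_t=S$. Write $\widetilde C_t^S$ for its cost in period $t$, and $\widetilde C_t$ for the learner's cost from the same initial state. Set
$$\lambda^S=\lim_{N\to\infty}\frac1N\,\mathbb{E}\sum_{t=1}^N\widetilde C^S_t,\qquad \lambda^*=\min_{S\in\Delta}\lambda^S.$$
The limit exists by Corollary 4.2, and the minimum is attained by Lemma 4.5. The two performance measures are
$$\mathrm{Regret}(T)=\mathbb{E}\sum_{t=1}^T\widetilde C_t-\min_{S\in\Delta}\mathbb{E}\sum_{t=1}^T\widetilde C^S_t,\qquad \mathrm{PseudoRegret}(T)=\mathbb{E}\sum_{t=1}^T\widetilde C_t-T\lambda^*.$$
Throughout, $T\ge2$.

## 4 ALGORITHM AND KEY LEMMAS

### 4.1 Surrogate Cost

Charge each period for restoring its own target afterwards:
$$g(S,\omega)=M\big(S-F(S,\omega)\big)-R(S,\omega)\in[-nUl,\,c].$$
This quantity does not involve the state.

**Lemma 4.1** (Telescoping)**.** *Take any $S,x_1\in\Delta$ and any outcomes $\omega_1,\dots,\omega_N$, and let $x_{j+1}=F(S,\omega_j)$. Then*
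$$\left|\sum_{j=1}^N\widetilde C(x_j,S,\omega_j)-\sum_{j=1}^N g(S,\omega_j)\right|\le c.$$

*Proof.* The $j$th terms differ by $M(S-x_j)-M(S-x_{j+1})$. The sums therefore differ by $M(S-x_1)-M(S-x_{N+1})$, and both of these values lie in $[0,c]$. □

**Corollary 4.2.** *For every initial state, $\lambda^S=\mathbb{E}\,g(S,\omega)$ and $|\mathrm{Regret}(T)-\mathrm{PseudoRegret}(T)|\le c$.*

*Proof.* Lemma 4.1 gives $|\mathbb{E}\sum_{t\le N}\widetilde C^S_t-N\,\mathbb{E}g(S,\omega)|\le c$ for all $S$ and $N$. For the first claim, divide by $N$ and let $N\to\infty$. For the second, take $N=T$ and minimize over $S$. □

JJS define $\lambda^S$ by averaging conditional expected costs, with the limit inside the expectation. The strong law of large numbers gives the same value, since $x_2,x_3,\dots$ are i.i.d. under a fixed target.

### 4.2 Key Concentration Inequality

Fix arms $S_1,\dots,S_K\in\Delta$ and write $\lambda_k=\lambda^{S_k}$. Draw i.i.d. outcomes $\omega_{k,j}$ in advance, for $k\le K$ and $j\le T$, and use $\omega_{k,j}$ at the $j$th play of arm $k$. Each period then uses an unread entry selected on the basis of the past, so the law of the process is unchanged.

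**Lemma 4.3.** *With probability at least $1-2KT^{-7}$,*
$$\left|\sum_{j=1}^N g(S_k,\omega_{k,j})-N\lambda_k\right|\le 2B\sqrt{N\log T}\qquad\text{for all }k\le K,\ N\le T.\tag{2}$$

This is Hoeffding's inequality with a union bound; see Appendix A.

### 4.3 LipBR Algorithm

#### 4.3.1 Algorithm Description

**Algorithm 1** `LipBR` (JJS), with arms $S_1,\dots,S_K$ and parameter $H$

Each arm $k$ has a play count $\tau_k$, initially $0$, and a memory point $m_k\in\Delta$, initially arbitrary. Repeat the following epoch, stopping as soon as $T$ periods have elapsed.

1. Select an arm $k$ with the smallest index
$$I_k=\overline C_k-H\sqrt{\log T/\tau_k},$$
where $\overline C_k$ is the mean of the costs recorded for arm $k$. An unplayed arm has $I_k=-\infty$.
2. Use the target $S_k$ for $\tau_k+1$ periods. In each such period $t$, record $\widetilde C(m_k,S_k,\omega_t)$ and then set $m_k\leftarrow x_{t+1}$.
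3. Add the length of the epoch to $\tau_k$.

This is Algorithm 1 of JJS, written with costs instead of rewards and with its initialization made explicit. The epochs of each arm have lengths $1,2,4,\dots$. The recorded costs are the pseudo modified costs of their equation (11), because $m_k=x_t$ whenever arm $k$ was also played in period $t-1$.

#### 4.3.2 Discretizing the Policy Space

The arms form a *$\delta$-covering*, that is, a finite subset of $\Delta$ within $\ell_1$ distance $\delta$ of every point of $\Delta$. The next two lemmas are proved in Appendix B.

**Lemma 4.4** (Covering)**.** *For each $\delta>0$ there is an explicit $\delta$-covering $\mathcal A_\delta$, depending only on $n$ and $\delta$. If $\delta\le1/100$, then $|\mathcal A_\delta|\le16\,\delta^{1-n}$, and for every $x\in\Delta$ some $S\in\mathcal A_\delta$ satisfies $S\ge(1-\sqrt{12}\,\delta)x$.*

**Lemma 4.5** (Lipschitz Property)**.** *Let $S,S'\in\Delta$.*

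*(i) $|\lambda^S-\lambda^{S'}|\le(c+l)\|S-S'\|_1$.*

*(ii) If $S\ge(1-\theta)S'$ with $\theta\in[0,1]$, then $\lambda^S-\lambda^{S'}\le2B\theta$.*

Lemma 4.4 serves only to make the final constant absolute. If factors depending on $n$ are ignored, as in the proof of JJS, an ordinary grid can be used instead.

## 5 REGRET ANALYSIS

**Theorem 5.1.** *Run Algorithm 1 with $\delta=(\log T/T)^{1/(n+1)}$, $H=2(6c+2nUl)$, and the covering $\mathcal A_\delta$. Then its pseudoregret and regret are both at most*
$$200\,(c+nUl)\,T^{\frac n{n+1}}(\log T)^{\frac1{n+1}}.$$
*With probability at least $1-2T^{-6}$, the realized excess cost $\sum_{t=1}^T\widetilde C_t-T\lambda^*$ satisfies the same bound.*

The core of the proof is the following estimate for arbitrary arms.

**Proposition 5.2.** *Run Algorithm 1 on any $K$ arms with $H=2(6c+2nUl)$, and let $\lambda_{\min}=\min_k\lambda_k$. On the event (2),*
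$$\sum_{t=1}^T\widetilde C_t\le T\lambda_{\min}+47B\sqrt{KT\log T}.$$

*Proof.* Note that $4B\le H\le12B$ and $\sqrt{\log T}>2/3$. Let $N_k$ be the total number of plays of arm $k$.

**Step 1: Indices.** After the $j$th play of arm $k$, its memory point is $F(S_k,\omega_{k,j})$. Lemma 4.1 therefore applies to the entire sequence of costs recorded for that arm. Together with (2), it gives, for $\tau_k\ge1$,
$$|\overline C_k-\lambda_k|\le\frac c{\tau_k}+2B\sqrt{\frac{\log T}{\tau_k}}\le H\sqrt{\frac{\log T}{\tau_k}}.$$
Thus $\lambda_k-2H\sqrt{\log T/\tau_k}\le I_k\le\lambda_k$. The upper bound also holds for unplayed arms, so the selected index is always at most $\lambda_{\min}$.

**Step 2: Gaps.** If $N_k\ge2$, the last epoch of arm $k$ starts at a count $\tau\ge1$ with $N_k\le2\tau+1\le3\tau$. At that moment Step 1 gives $\lambda_k-\lambda_{\min}\le2H\sqrt{\log T/\tau}$. Since $24\sqrt3<42$,
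$$N_k(\lambda_k-\lambda_{\min})\le42B\sqrt{N_k\log T}.\tag{3}$$
This also holds for $N_k\le1$, because $\lambda_k-\lambda_{\min}\le B$.

**Step 3: Costs paid.** If arm $k$ has $r\ge1$ epochs, then $N_k\ge2^{r-1}\ge r^2/4$, so $r\le2\sqrt{N_k}$. Apply Lemma 4.1 to the actual costs in each epoch. By (2) and (3), the total paid while playing arm $k$ is at most
$$\sum_{j=1}^{N_k}g(S_k,\omega_{k,j})+2c\sqrt{N_k}\le N_k\lambda_{\min}+(2+42+3)B\sqrt{N_k\log T}.$$
Sum over $k$. Since $\sum_kN_k=T$, Cauchy–Schwarz gives $\sum_k\sqrt{N_k}\le\sqrt{KT}$. □

Theorem 5.1 follows by substituting Lemmas 4.4 and 4.5. Appendix C gives the arithmetic.

**Remark 5.3.** JJS do not specify a particular covering, and take $K$ to be the minimum possible size. Appendix C also proves Theorem 5.1 for *every* minimum-size $\delta$-covering, with the same constant, when $nU\ge1$. In the remaining case $nU<1$, the uniform allocation meets all demand. There we obtain the constant 200 for $\mathcal A_\delta$, but only $200+n$ for an arbitrary minimum-size covering. The argument of JJS does not give an absolute constant in that case either, since their Lipschitz constant $l+6c$ is not $O(B)$ as $nU\to0$.

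## 6 CONCLUSION

Up to a boundary term of size $c$ per arm in its estimates, and $c$ per epoch in its payments, `LipBR` is a confidence-bound algorithm for i.i.d. arms. Its regret bound therefore follows from elementary bandit arguments. The reduction works because the operator can reach any target in one period. With lead times or limits on repositioning, the state retains memory and Lemma 4.1 no longer applies as stated.

# Supplementary Materials

## A Proof of Concentration Inequality

*Proof of Lemma 4.3.* Hoeffding's inequality (Hoeffding, 1963, Theorem 2) states that if $X_1,\dots,X_N$ are independent and each lies in an interval of length $B$, then for $a>0$,
$$\mathbb{P}\Big(\Big|\sum_{j=1}^N(X_j-\mathbb{E}X_j)\Big|\ge a\Big)\le2\exp\Big(-\frac{2a^2}{NB^2}\Big).$$
Take $X_j=g(S_k,\omega_{k,j})$, which has mean $\lambda_k$ by Corollary 4.2, and take $a=2B\sqrt{N\log T}$. Each of the $KT$ inequalities in (2) then fails with probability at most $2T^{-8}$. □

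## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 4.4

Put $\theta=\sqrt{12}\,\delta$ and $h=\theta/n$. Let $Z$ be the set of nonnegative integer vectors $z$ with $|\sum_iz_i-1/h|<n$. Let $y(z)$ be the orthogonal projection of $hz$ onto the hyperplane $\sum_iy_i=1$. Define
$$\mathcal A_\delta=\big\{\,y(z)^+/\|y(z)^+\|_1: z\in Z\,\big\}\subset\Delta.$$

**Covering.** Given $x\in\Delta$ and $u\in[0,1)$, let $z_i=\lfloor x_i/h+u\rfloor$. Then $|z_i-x_i/h|<1$, so $z\in Z$. If $u$ is uniformly distributed, each residual
$$\rho_i=z_i-x_i/h-u+\tfrac12$$
is uniform on $(-\frac12,\frac12]$. We may therefore fix $u$ with $\|\rho\|_2^2\le n/12$. For $y=y(z)$ we have $y-x=h(\rho-\bar\rho\mathbf 1)$, where $\bar\rho$ is the mean of the $\rho_i$. Hence
$$\|y-x\|_\infty\le h,\qquad\|y-x\|_1\le h\sqrt n\,\|\rho\|_2\le\delta.\tag{B.1}$$
Let $s=\|y^+\|_1-1$ be the negative mass of $y$. Replacing $y$ by $y^+$ reduces its $\ell_1$ distance to $x$ by $s$, and normalizing then moves it by $s$. The resulting point of $\mathcal A_\delta$ is thus within $\delta$ of $x$.

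**Domination.** From now on let $\delta\le1/100$. Apply (B.1) to the point $(1-\theta)x+h\mathbf 1\in\Delta$. The resulting $y$ satisfies $y\ge(1-\theta)x\ge0$, so $y$ itself belongs to $\mathcal A_\delta$.

**Size.** On $Z$, the sum $\sum_iz_i$ takes at most $2n$ values $p$, each less than $1/h+n$. Each value accounts for
$$\binom{p+n-1}{n-1}\le\frac{(1/h+2n)^{n-1}}{(n-1)!}=\frac{n^{n-1}}{(n-1)!}\Big(\frac1\theta+2\Big)^{n-1}$$
vectors. Since $n^{n-1}/(n-1)!=\prod_{j=1}^{n-1}(1+1/j)^j\le e^{n-1}$,
$$|\mathcal A_\delta|\le2n\Big[e\Big(\frac1{\sqrt{12}}+2\delta\Big)\Big]^{n-1}\delta^{1-n}\le2n\Big(\frac78\Big)^{n-1}\delta^{1-n}\le16\,\delta^{1-n}.$$
The last step uses $n(7/8)^{n-1}\le\sum_{j\ge0}(7/8)^j=8$. □

### B.2 Proof of Lemma 4.5

By Corollary 4.2, it suffices to compare $g(S,\omega)$ and $g(S',\omega)$ for a fixed outcome. Let $q=\min(S,d)$ and $q'=\min(S',d)$, so that $\|q-q'\|_1\le\|S-S'\|_1$. We have $S-F(S,\omega)=(I-P^\top)q$, and $\|(I-P^\top)v\|_1\le2\|v\|_1$ for all $v$. By (1), the two $M$ terms differ by at most $c\|S-S'\|_1$. The two $R$ terms differ by at most $l\|S-S'\|_1$. This proves (i).

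In (ii), $\|S-S'\|_1=2\sum_i(S_i'-S_i)^+\le2\theta$, so the $M$ terms differ by at most $2c\theta$. Also $q\ge(1-\theta)q'$, so
$$R(S',\omega)-R(S,\omega)\le\theta R(S',\omega)\le\theta nUl.$$
The two contributions total at most $2B\theta$. □

## C Proof of Regret Upper Bound

*Proof of Theorem 5.1.* The claimed bound equals $200B\delta T$. Also $\delta T\ge1$, since $(\delta T)^{n+1}=T^n\log T\ge1$. Put $X=\sum_t\widetilde C_t-T\lambda^*$. Then $X\le BT$ always, and by Corollary 4.2 both regrets are at most $\mathbb{E}X+B$. This proves the theorem when $\delta>1/100$, for any set of arms.

Let $\delta\le1/100$. By Lemma 4.4,
$$K\le16\,\delta^{1-n}=16\,\delta^2T/\log T.$$
Hence $K\le T$ and $\sqrt{KT\log T}\le4\delta T$. Let $S^*$ attain $\lambda^*$. The domination property at $S^*$ and Lemma 4.5(ii) give
$$\lambda_{\min}-\lambda^*\le2\sqrt{12}\,B\delta\le7B\delta.\tag{C.1}$$
By Lemma 4.3 and Proposition 5.2, with probability at least $1-2T^{-6}$,
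$$X\le(47\cdot4+7)B\delta T=195B\delta T.$$
The complementary event adds at most $2T^{-6}\cdot BT\le B$ to $\mathbb{E}X$. Both regrets are therefore at most $195B\delta T+2B\le200B\delta T$. □

*Proof of Remark 5.3.* A minimum-size $\delta$-covering has at most $|\mathcal A_\delta|$ points, so only (C.1) needs to be replaced.

If $nU\ge1$, Lemma 4.5(i) gives $\lambda_{\min}-\lambda^*\le(c+l)\delta\le B\delta$.

For any $U$, we have $\lambda_{\min}-\lambda^*\le nB\delta$. To see this, put $\theta=n\delta/2$. If $\theta>1$, the claim follows from $\lambda_{\min}-\lambda^*\le B$. Otherwise choose an arm $S$ within $\delta$ of $(1-\theta)S^*+\frac\delta2\mathbf 1\in\Delta$. The difference of these two points has zero sum, so each of its coordinates is at most $\delta/2$ in absolute value. Thus $S\ge(1-\theta)S^*$, and Lemma 4.5(ii) applies. □
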